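# From Width to Parameter Count: The Dynamical Scaling Law of Linearized Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models of neural scaling laws have one notion of model size. A deep network has two: its width $n$ and its parameter count $N\asymp n^2$. We determine how each enters the learning curve. For a standard ReLU network with any fixed number $L\ge2$ of hidden layers, linearized at its random initialization, we prove matching upper and lower bounds on the loss at all training times. The results cover power-law tasks of Sobolev smoothness below $3/2$ in dimension $d\ge5$, and involve no Gaussian surrogate for the features. The network follows the infinite-width law until it has learned $n$ modes. It then keeps learning, with a different time exponent, until it has learned $N$ modes. Its late-time width exponent is therefore exactly twice that of a shallow network, and its random tangent space approximates Sobolev functions at the best rate available to any space of the same dimension. We also obtain the compute-optimal exponent, which is strictly smaller than the one predicted from the infinite-width kernel.

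## 1. Introduction

The loss of a large network falls as a power of its parameter count and of its training time (Kaplan et al., 2020; Hoffmann et al., 2022). Bordelon, Atanasov and Pehlevan (2024) explain both dependences with one model. They replace the finite-width neural tangent kernel (NTK) by $N$ independent random projections of the infinite-width features. When the kernel eigenvalues decay as $k^{-b}$ and the task power as $k^{-a}$, they find for hard tasks

$$\mathcal L\approx t^{-(a-1)/b}+N^{-(a-1)},\qquad \mathcal L_\star(C)\sim C^{-(a-1)/(1+b)},\tag{1}$$

where $C=Nt$ is the compute. They point out that the projection realized by an actual network is unknown. This leaves three questions open even in the lazy regime.

**What Is the Late-Time Width Exponent?** Early corrections to infinite-width training are of order $1/n$ (Dyer and Gur-Ari, 2020). The late-time loss behaves as $n^{-c}$ with an architecture-dependent $c$. Reading $N$ in (1) as the width gives $c=a-1$. Reading it as the parameter count gives $c=2(a-1)$. The second reading needs justification, since the $n^2$ tangent features of a layer are products of only $2n$ functions.

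**How Long Does the Infinite-Width Law Last?** In (1) the loss follows its infinite-width curve until the model runs out of capacity. For a deep network these two times need not coincide.

**What Is the Compute-Optimal Frontier?** A training step costs $n^2$ operations, so the answer depends on both previous questions.

Our contributions are the following.

1. We determine the loss of a linearized deep ReLU network at all times, up to a factor $n^{o(1)}$, for every depth $L\ge2$.
2. We prove that $c=2(a-1)$. The final loss is $N^{-(a-1)+o(1)}$ in the parameter count.
3. We show that the infinite-width law ends after $n$ modes, and we compute the time exponent that replaces it.
4. We derive the compute-optimal exponent and allocation.

### 1.1 Related Works

Scaling laws for randomly projected features were studied by Maloney et al. (2022), Bordelon et al. (2024), Paquette et al. (2024) and Lin et al. (2024). In these models each parameter carries an independent feature.

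At infinite width, deep and shallow ReLU kernels on the sphere share the exponent $b=1+1/d$ (Bietti and Bach, 2021). Sampling arguments show that $n$ shallow neurons resolve about $n$ modes (Bach, 2017; Liu et al., 2025). Our main task is the range between $n$ and $n^2$ modes, where the finite-width kernel is not spectrally close to its limit.

For high-dimensional inputs, the NTK Gram matrix is well conditioned once parameters outnumber samples. Montanari and Zhong (2022) prove this for two layers, and Bombari et al. (2022) for deep networks with smooth activations. The latter is the closest earlier result in which $n^2$ is the relevant size. It concerns fitting a training set, and does not say which functions are learned. Fan and Wang (2020) and Benigni and Paquette (2025) compute limiting NTK spectra as the input dimension grows. Optimal approximation rates for deep networks (Siegel, 2023) use weights designed for the target, whereas our features are random and fixed.

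Our proof borrows ridgelet analysis (Candès, 1999) and local nondeterminism of Gaussian fields (Berman, 1973; Pitt, 1978). It also uses Maurey's sampling method, in the form developed for restricted isometries (Rudelson and Vershynin, 2008; Haviv and Regev, 2016).

## 2. Setup of the Model

**Teacher Model.** Inputs are uniform on $\Omega=[0,1]^d$, with $d\ge5$. Let $e_k$ be the cosine basis of $L^2(\Omega)$, ordered by frequency. The target is $y=\sum_k y_ke_k$, with independent centered coefficients satisfying

$$\mathbb E\,y_k^2=k^{-a},\qquad 0<a-1<3/d.$$

It lies in the Sobolev space $H^s(\Omega)$ for every $s<d(a-1)/2$. The restriction on $a$ says that the target is rougher than a ReLU, whose smoothness is $3/2$.

**Student Model.** Let $\sigma(z)=\max(z,0)$ and $\Phi^0(x)=x$. For $1\le\ell\le L$ set

$$h^\ell(x)=W^\ell\Phi^{\ell-1}(x),\qquad \Phi^\ell(x)=n^{-1/2}\sigma\big(h^\ell(x)-\beta^\ell\big)\in\mathbb R^n .$$

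The output is $f=v\cdot\Phi^L$. All weights and biases are independent standard Gaussians. The linearized network is $f_w(x)=w\cdot\nabla f(x)$, where the gradient is taken in all parameters (Jacot et al., 2018; Chizat et al., 2019). Its kernel $K(x,x')=\nabla f(x)\cdot\nabla f(x')$ acts on $L^2(\Omega)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

**Training.** We start at $w=0$ and use one of two rules.

- Gradient flow on $\frac12\|y-f_w\|^2$ for time $t$.
- Online SGD for $t$ steps, with batch size one, a small constant step size $\alpha=\alpha(d,L)$, and averaged iterates.

The test loss $\mathcal L(t,n)$ is $\|y-f_w\|^2$, averaged over the target and the samples. The initialization is held fixed.

## 3. Kernel Bounds for Scaling Laws

Define

$$b=1+\frac1d,\qquad g=\frac3{d-1},\qquad t_k=k^b\max\{1,k/n\}^{g},$$

$$k_\star(t,n)=\min\Big\{t^{1/b},\ (t\,n^g)^{1/(b+g)},\ n^2\Big\}.\tag{2}$$

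Thus $k_\star$ solves $t_k=t$, capped at $n^2$.

**Theorem 1.** *Fix $d\ge5$, $L\ge2$, $0<s<3/2$ and $\omega>0$. With probability tending to one as $n\to\infty$, the following hold.*

*(i) $\lambda_k\le n^{\omega}/t_k$ for all $k$, and $\lambda_k\ge n^{-\omega}/t_k$ for all $k\le n^{2-\omega}$.*

*(ii) For every $y\in H^s(\Omega)$ and every $1\le t\le\infty$,*

$$\min_w\Big\{\|y-f_w\|^2+\frac{|w|^2}t\Big\}\le n^{\omega}\,k_\star(t,n)^{-2s/d}\,\|y\|_{H^s}^2 .$$

The proof occupies Appendices A–F. Here is the picture behind it.

The weights entering neuron $i$ of the last hidden layer produce the functions $\mathbf 1\{h_i^L>\beta^L_i\}\,F_i$, with $F_i$ in the span of the previous layer. The high frequencies of such a function come from its jump across a hypersurface. If $F_i$ varies on a scale $\delta$ along that surface, the neuron supplies $\delta^{1-d}$ degrees of freedom. So $k=n\delta^{1-d}$ modes are available in total. ReLU features have variance $\delta^3$ at scale $\delta$, which produces the factor $(k/n)^g$. The previous layer has $n$ neurons, so the mechanism ends at $\delta^{1-d}=n$, that is, at $k=n^2$.

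Reaching this endpoint requires resolving the scale $n^{-1/(d-1)}$ on each surface. This is finer than the scale $n^{-1/d}$ that the previous layer resolves in the cube. Moreover, the surfaces are built from the same neurons that must approximate functions on them. We handle this dependence with a sampling inequality that holds for all admissible surfaces at once (Appendix E).

## 4. Results

**Theorem 2.** *Fix $d\ge5$, $L\ge2$, $0<a-1<3/d$ and $\omega>0$. With probability tending to one, for both training rules and all $t\ge1$,*

$$n^{-\omega}\,k_\star(t,n)^{-(a-1)}\le\mathcal L(t,n)\le n^{\omega}\,k_\star(t,n)^{-(a-1)} .$$

The proof is in Appendix G.

**Three Regimes of Training.** Up to factors $n^{o(1)}$,

$$\mathcal L(t,n)=\begin{cases}t^{-(a-1)/b}, & t\le n^b &\text{(time)},\\[2pt] (t\,n^g)^{-(a-1)/(b+g)}, & n^b\le t\le n^{2b+g}&\text{(time and width)},\\[2pt] n^{-2(a-1)}, & t\ge n^{2b+g}&\text{(parameter count)}.\end{cases}$$

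The width fixes the time at which the infinite-width law stops holding. The parameter count fixes the final loss. No choice of $N$ in (1) reproduces the middle regime.

**Depth Doubles the Width Exponent.** For one hidden layer, the same proof gives $k_\star=\min\{t^{1/b},n\}$, in agreement with (1). A second hidden layer changes $c$ from $a-1$ to $2(a-1)$, although it leaves the infinite-width exponent $b$ unchanged. Further layers change no exponent.

**Random Tangent Spaces Are Near-Optimal.** On the unit ball of $H^s$, every linear space of dimension $N$ has worst-case error at least of order $N^{-s/d}$. Theorem 1(ii) with $t=\infty$ shows that the tangent space of a random deep network attains $N^{-s/d+o(1)}$. The proof uses only the parameters of the last hidden layer.

**Compute-Optimal Scaling.** Learning $k$ modes requires $n\ge\sqrt k$, and costs $C=n^2k^b\max\{1,k/n\}^g$. Since $g<2$, this cost increases with $n$. Among power-law allocations the optimum is therefore $n=\sqrt k$, which gives

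$$N\propto C^{\frac1{1+b+g/2}},\qquad t\propto C^{\frac{b+g/2}{1+b+g/2}},\qquad \mathcal L_\star(C)=C^{-\frac{a-1}{1+b+g/2}+o(1)} .$$

The allocation favors time more strongly than (1) predicts, and the loss exponent is smaller. In the lazy regime a deep network thus has a strictly worse compute frontier than a shallow one.

## 5. Conclusion

For linearized deep ReLU networks, the late-time loss is a power of the parameter count, while the width controls how quickly it is reached. The infinite-width exponents $a$ and $b$ alone do not determine the compute-optimal exponent, since shallow and deep networks share them.

Our results do not treat feature learning, reuse of a finite dataset, dimensions $d\le4$, or sharp rates for targets of smoothness above $3/2$. They determine exponents and not prefactors. They do give a rigorous lazy baseline for a standard architecture, against which gains from feature learning can be measured.

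## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR*.
- Benigni, L., Paquette, E. (2025). Eigenvalue distribution of the neural tangent kernel in the quadratic scaling. arXiv:2508.20036.
- Berman, S. (1973). Local nondeterminism and local times of Gaussian processes. *Indiana Univ. Math. J.*
- Bietti, A., Bach, F. (2021). Deep equals shallow for ReLU networks in kernel regimes. *ICLR*.
- Bombari, S., Amani, M. H., Mondelli, M. (2022). Memorization and optimization in deep neural networks with minimum over-parameterization. *NeurIPS*.
- Bordelon, B., Atanasov, A., Pehlevan, C. (2024). A dynamical model of neural scaling laws. *ICML*.
- Brudnyi, Yu. (1970). A multidimensional analog of a theorem of Whitney. *Math. USSR Sb.*
- Candès, E. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*
- Chizat, L., Oyallon, E., Bach, F. (2019). On lazy training in differentiable programming. *NeurIPS*.
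- Dyer, E., Gur-Ari, G. (2020). Asymptotics of wide networks from Feynman diagrams. *ICLR*.
- Fan, Z., Wang, Z. (2020). Spectra of the conjugate kernel and neural tangent kernel for linear-width neural networks. *NeurIPS*.
- Haviv, I., Regev, O. (2016). The restricted isometry property of subsampled Fourier matrices. *SODA*.
- Hoffmann, J., et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
- Jacot, A., Gabriel, F., Hongler, C. (2018). Neural tangent kernel. *NeurIPS*.
- Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.
- Lin, L., Wu, J., Kakade, S., Bartlett, P., Lee, J. (2024). Scaling laws in linear regression. *NeurIPS*.
- Liu, X., Mao, T., Xu, J. (2025). Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks. arXiv:2505.00351.
- Maloney, A., Roberts, D., Sully, J. (2022). A solvable model of neural scaling laws. arXiv:2210.16859.
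- Minsker, S. (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Statist. Probab. Lett.*
- Montanari, A., Zhong, Y. (2022). The interpolation phase transition in neural networks. *Ann. Statist.*
- Paquette, E., Paquette, C., Xiao, L., Pennington, J. (2024). 4+3 phases of compute-optimal neural scaling laws. *NeurIPS*.
- Pitt, L. (1978). Local times for Gaussian vector fields. *Indiana Univ. Math. J.*
- Rudelson, M., Vershynin, R. (2008). On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.*
- Siegel, J. (2023). Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*.
- Tropp, J. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.*

## Appendix A. Conventions and the Forward Pass

Fix a small $\eta>0$. Put $q=3-4\eta$ and $\varepsilon_0=n^{-1/2}\log^2n$. Let $\vartheta$ be a dyadic number within a factor two of $n^{-\sqrt\eta}$.

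Constants $C,c$ may depend on $d,L,\eta$. We write $X\lesssim Y$ for $X\le Cn^{C'\eta}Y$, where $C'$ is independent of $\eta$. This notation absorbs logarithms. For small $\eta$ and finite $X$, the bound $X\lesssim Y+\vartheta X$ implies $X\lesssim Y$.

The scales $\varepsilon,\rho,r,\tau,\delta$ are dyadic numbers in $[\varepsilon_0,1]$. For $|z|\le1$ write $\nabla_z^2F(x)=F(x+z)+F(x-z)-2F(x)$.

Fix a centered ball $B$ containing the $1000$-neighborhood of $\Omega$. Let $\zeta$ be a smooth cutoff, equal to one on $2B$ and supported in $3B$. Our estimates on the network hold on any fixed ball, and we use them on a neighborhood of $4B$.

For a signed measure $\nu$, let $\Sigma_1(\nu)=\mathbb E\langle\nu,\sigma(h_1^1-\beta_1^1)\rangle^2$ be the population form of the first layer.

**Lemma 1.** *With probability tending to one, for all $0\le\ell\le L$:*

*(a) $\Phi^\ell$ is bounded by $C$ and is $C$-Lipschitz.*

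*(b) $|\nabla^2_z\Phi^\ell|^2\le C(|z|+\varepsilon_0)^3$.*

*(c) There is a matrix $V_\ell$ with $\|V_\ell\|\le C$ and $|V_\ell^\top\Phi^\ell(x)-x|\le\varepsilon_0$.*

*(d) If $\ell\ge1$, then $|\langle\nu,\Phi^\ell\rangle|^2\ge c\,\Sigma_1(\nu)-\varepsilon_0\|\nu\|_{TV}^2$ for all $\nu$.*

*Proof.* Part (a) follows from $\|W^\ell\|,|\beta^\ell|\le C\sqrt n$. For the other parts we use induction and condition on the lower layers. Each quantity below is an average of $n$ independent subexponential variables. Bernstein's inequality, a net and (a) bound its deviation uniformly by $C\sqrt{\log n/n}$ times its subexponential norm, up to a negligible net error.

For (b), let $m=\max_\pm|h(x\pm z)-h(x)|$. Then

$$|\nabla_z^2\sigma(h-\beta)|\le|\nabla_z^2h|+2m\,\mathbf 1\{|h(x)-\beta|\le m\}.\tag{3}$$

Since $\beta$ has bounded density, the second moment is at most $C(|z|+\varepsilon_0)^3$. The square has subexponential norm $O(|z|^2)$, so its deviation is at most of the same order.

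For (c), take $V_0=I$ and $V_\ell=2W^\ell V_{\ell-1}/\sqrt n$. Gaussian integration by parts shows that $V_\ell^\top\Phi^\ell$ has conditional mean $V_{\ell-1}^\top\Phi^{\ell-1}$.

For (d), concentrate the entries $\Phi^\ell(x)\cdot\Phi^\ell(x')$. The odd and even parts of $\sigma(z)=z/2+|z|/2$ are uncorrelated, so for $\ell\ge2$ the conditional mean is at least $\frac14|\langle\nu,\Phi^{\ell-1}\rangle|^2$. ∎

We also use an elementary fact. Suppose $U$ is Hilbert-valued, with

$$|U|\le C,\qquad|\nabla_z^2U|\le C\big((|z|+\varepsilon_0)/\rho\big)^{3/2-\eta}.\tag{4}$$

Then $|U(x+z)-U(x)|\le C(|z|+\varepsilon_0)/\rho$. For $|z|\ge\varepsilon_0$, iterate the identity

$$2\big(U(x+z)-U(x)\big)=U(x+2z)-U(x)-\nabla^2_zU(x+z)$$

until the step reaches $\rho$. For smaller $z$, pass through a third point at distance $2\varepsilon_0$.

## Appendix B. Upper Bound on the Spectrum

Let $D^\ell(x)$ be the diagonal matrix of gates in layer $\ell$. The backward vectors are $\Gamma^\ell=\partial f/\partial h^\ell=D^\ell\Lambda^\ell$, where

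$$\Lambda^L=v/\sqrt n,\qquad \Lambda^\ell=(W^{\ell+1})^\top\Gamma^{\ell+1}/\sqrt n .$$

They have norm $O(1)$. Each block of $\nabla f$ has the form $\Gamma\otimes\Phi$, where either factor may be a constant. Telescoping gives

$$\Gamma^\ell(x)-\Gamma^\ell(x')=\sum_{m\ge\ell}M_{\ell m}(x')\big(D^m(x)-D^m(x')\big)\Lambda^m(x),\qquad\|M_{\ell m}\|\le C.\tag{5}$$

**Few gates switch in a cube.** Given the lower layers, the expected oscillation of a preactivation on a cube of side $\rho$ is $O(\rho)$, by Dudley's bound and Lemma 1(a). Its gate therefore switches there with probability $O(\rho)$. By Chernoff's bound, with probability tending to one, at most $Cn\rho$ gates switch in each dyadic cube of side $\rho\ge\varepsilon_0$. By (5), the coordinates of all the $\Gamma^\ell$ span a space of dimension $O(n\rho)$ on that cube.

**Backward coordinates are small.** Fix $x$ and $m<L$. Condition on $h^{m+1}(x)$ and on all parameters other than $W^{m+1}$. Then $\sqrt n\,\Lambda^m_j(x)$ is Gaussian, with variance at most $|\Gamma^{m+1}|^2$ and mean

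$$\Phi^m_j\,(h^{m+1}\cdot\Gamma^{m+1})/|\Phi^m|^2 .$$

Outside an event of probability $n^{-10}$ we have $|\Phi^m|\ge c$, $|\Phi^m_j|\le\log n/\sqrt n$, $|\Gamma^{m+1}|\le C$ and $|h^{m+1}|\le C\sqrt n$. The case $m=L$ is immediate. By Fubini, $\|\Lambda^m(x)\|_\infty^2\lesssim1/n$ outside a set of $x$ of volume $n^{-5}$. Off this set, (5) gives

$$|\Gamma(x)-\Gamma(x_\rho)|^2\lesssim\rho,$$

where $x_\rho$ is the center of the dyadic $\rho$-cube containing $x$.

**Low-rank approximation.** Let $\Pi_\rho$ be the projection onto functions that are affine on each dyadic $\rho$-cube. Whitney's inequality (Brudnyi, 1970) bounds the uniform distance to affine functions on a cube by a constant times the largest second difference. With Lemma 1(b), it gives $|\Phi-\Pi_\rho\Phi|^2\le C\rho^3$.

For $n\le k\le n^2$, take $\varepsilon\asymp k^{-1/d}$ and $\delta\asymp(n/k)^{1/(d-1)}$. Then $\varepsilon\le\delta$ and $\varepsilon^2\le C\delta^3$. Approximate $\Gamma\otimes\Phi$ by

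$$\Gamma(x)\otimes\Pi_\delta\Phi+\Gamma(x_\varepsilon)\otimes(\Pi_\varepsilon\Phi-\Pi_\delta\Phi).$$

The coordinates of this function span a space of dimension $O(n\delta^{1-d}+\varepsilon^{-d})=O(k)$. The error is

$$(\Gamma(x)-\Gamma(x_\varepsilon))\otimes(\Phi-\Pi_\delta\Phi)+\Gamma(x_\varepsilon)\otimes(\Phi-\Pi_\varepsilon\Phi),$$

whose squared $L^2$ norm is $\lesssim\varepsilon\delta^3+\varepsilon^3\lesssim\varepsilon\delta^3$. For $k<n$, use $\Gamma(x_\varepsilon)\otimes\Pi_\varepsilon\Phi$ instead, with squared error $\lesssim\varepsilon$.

In both cases $\sum_{j>Ck}\lambda_j\lesssim k/t_k$, so $\lambda_{2Ck}\lesssim1/t_k$. Since $K$ is bounded and has rank $O(n^2)$, the upper bound in Theorem 1(i) follows.

## Appendix C. Nearly Planar Neurons

For the lower bound we keep only neurons whose preactivation is dominated by a linear function. Fix a smooth radial probability density $p$ supported in $\{1\le|u|\le2\}$.

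**Lemma 2.** *Let $0<\gamma<1/2$, and condition on lower layers satisfying Lemma 1. There are constants $T,c>0$, depending on $\gamma$, such that the law of $h^\ell_j/T$ is at least $c$ times the law of a field*

$$h=u\cdot X+R,\qquad X=V_{\ell-1}^\top\Phi^{\ell-1},$$

*where $u\sim p$ and $R$ are independent. Every realization is $n$-Lipschitz and satisfies*

$$|h(x)-h(x')-u\cdot(x-x')|\le\gamma|x-x'|+5\varepsilon_0,\tag{6}$$

$$|h|\le C_0,\qquad|\nabla_z^2h|\le C_0(|z|+\varepsilon_0)^{3/2-\eta},\tag{7}$$

*with $C_0$ independent of $\gamma$.*

*Proof.* By Lemma 1(a) and (c), the singular values of $V=V_{\ell-1}$ lie in $[c,C]$. Split the Gaussian weight vector into independent parts $V\tilde u+w^\perp$, with $V^\top w^\perp=0$. Put $u=\tilde u/T$ and $R=w^\perp\cdot\Phi^{\ell-1}/T$. The density of $u$ is at least a constant times $p$.

Dudley's bound and Lemma 1 give $\mathbb E\sup|TR|\le C$ and

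$$\mathbb E\sup_{x,\,|z|\le\rho}|\nabla_z^2(TR)(x)|\le C\rho^{3/2}\sqrt{\log(2/\rho)} .$$

Sum over dyadic $\rho$ and apply Markov's inequality. With probability at least $1/2$, the field $TR$ satisfies (4) with $\rho=1$, and $|w^\perp|\le2\sqrt n$. Condition $R$ on this event and take $T$ large. ∎

We call such a field *planar*. A *planar neuron* is a planar field together with an independent level $\beta$, uniform on $[-C_0-2,C_0+2]$.

Using auxiliary randomness, we mark the neurons of a layer independently with constant probability, so that a marked neuron divided by $T$ is a planar neuron. In layer $L$ we also require $|v_i|\ge1$ for a mark.

Define the slabs $N_\rho(h,\beta)=\{x\in4B:|h(x)-\beta|\le\rho\}$. By (6), a slab meets each line parallel to $u$ in a set of diameter $O(\rho)$. Hence for every ball of radius $R_0$,

$$\operatorname{vol}\big(N_\rho\cap B(x,R_0)\big)\le C\rho R_0^{\,d-1}.\tag{8}$$

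Also, $|h-\beta|\le C\rho$ on the $\rho$-neighborhood of $N_\rho$.

**Lemma 3 (overlap of slabs).** *Condition on the layers below $L$. Let $h'$ be any fixed realization of a planar field, let $h$ be a random planar field of layer $L$, and let $\tau\ge n^{-1/4+\eta}$. For each fixed $D$ and large $n$, with probability at least $1-n^{-D}$,*

$$\operatorname{vol}\big(N_\tau(h,\beta)\cap N_\tau(h',\beta')\big)\le n^\eta\tau^2\quad\text{for all }\beta,\beta'.\tag{9}$$

*Proof.* Theorem 2.3 of Liu et al. (2025) represents every $F\in H^{(d+3)/2}$ on a ball as an integral of ReLU ridge functions over $S^d$, with a density of $L^2$ norm at most $C\|F\|_{H^{(d+3)/2}}$. Hence

$$\langle\nu,F\rangle^2\le C\,\Sigma_1(\nu)\,\|F\|^2_{H^{(d+3)/2}} .$$

Take for $F$ a bump of height one and radius $R_0\le1$, whose squared norm is $O(R_0^{-3})$. It follows that, for the Gaussian field with covariance $\Sigma_1$, the variance at a point given values at distance at least $R_0$ is at least $cR_0^3$.

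By Lemma 2 it suffices to treat the Gaussian field $h=h_1^L/T$ and bounded levels. Fix $m$ points $x_1,\dots,x_m$, and add independent $N(0,\tau^2)$ noise to the values $h(x_i)$. Since $m\varepsilon_0\le\tau^2$, Lemma 1(d) shows that the resulting covariance matrix dominates $c$ times that of $\Sigma_1$. Bounding the joint density gives

$$\mathbb P\big(|h(x_i)-\beta|\le2\tau\text{ for all }i\big)\le C_m\tau^m\prod_{i=2}^m\min\Big\{1,\min_{j<i}|x_i-x_j|\Big\}^{-3/2}.$$

Integrate the points one at a time over $N_{2\tau}(h',\beta')$, using (8) and $d-1>3/2$. The $m$-th moment of the overlap of the doubled slabs is then at most $C_m\tau^{2m}$. Take $m$ large, and apply Markov's inequality and a union bound over a $\tau$-grid of levels. ∎

## Appendix D. Multiscale Estimates

Let $A_\rho$ be convolution with $\rho^{-d}A(\cdot/\rho)$, where $A$ is a smooth even probability density on the unit ball. Put $\Delta_\rho=I-A_\rho$ for $\rho<1$, and $\Delta_1=I$. Given a base scale $\varepsilon$, let $P_\varepsilon=I$ and $P_{2\rho}=A_\rho P_\rho$. Then $P_\rho$ enlarges supports by at most $\rho$, and

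$$\nu=P_\rho\nu+\sum_{\varepsilon\le r<\rho}\Delta_rP_r\nu .\tag{10}$$

Define

$$\|\nu\|_{\varepsilon,m}^2=\sum_{\varepsilon\le\rho\le1}(\rho/\varepsilon)^m\|P_\rho\nu\|^2,\qquad J(F)=\sum_{\varepsilon\le\rho\le1}(\varepsilon/\rho)^q\|\Delta_\rho F\|^2 .$$

By (10), $\langle\nu,F\rangle^2\le\|\nu\|_{\varepsilon,q}^2J(F)$. Writing $\langle\xi\rangle=1+|\xi|$, Plancherel's theorem gives

$$\|\nu\|_{\varepsilon,m}^2\asymp\int\big(1+(\varepsilon\langle\xi\rangle)^{-m}\big)|\hat\nu|^2,\qquad J(F)\asymp\int\min\{1,\varepsilon\langle\xi\rangle\}^q|\hat F|^2 .\tag{11}$$

### D.1 Multiplying by a Gate

**Lemma 4.** *Let $h$ be planar, $D_\beta=\mathbf 1\{h>\beta\}$ and $\chi\in L^2(\Omega)$. For continuous $F$,*

$$\langle\chi,D_\beta F\rangle^2\lesssim\|\chi\|_{\varepsilon,q}^2\Big(\int_{B\cap N_{C\varepsilon}(h,\beta)}F^2+J(\zeta F)\Big).$$

*Proof.* Expand $\chi$ by (10). Only the $2$-neighborhood $\Omega'$ of $\Omega$ is involved. Where the gate is constant on $B(x,\rho)$, we have $|\Delta_\rho(D_\beta F)|\le|\Delta_\rho F|$. The remaining points contribute at most $C\int_{\Omega'\cap N_{C\rho}}F^2$ at scale $\rho$.

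By (11), we can write $\zeta F=F_1+F_2$ with $\varepsilon^q\|F_1\|^2_{H^{q/2}}+\|F_2\|^2\le CJ(\zeta F)$. Consider a line parallel to $u$ that meets $\Omega'\cap N_{C\rho}$. By (6), within distance $O(\rho)$ it contains an interval of length $\varepsilon$ inside $B\cap N_{C\varepsilon}$. Apply the embedding $H^{q/2}(\mathbb R)\subset C^{(q-1)/2}(\mathbb R)$ to $F_1$ on each such line, and integrate over the lines. This gives

$$\int_{\Omega'\cap N_{C\rho}}F^2\le C\frac\rho\varepsilon\int_{B\cap N_{C\varepsilon}}F^2+C\Big(\frac\rho\varepsilon\Big)^qJ(\zeta F).$$

Multiply by $(\varepsilon/\rho)^q$ and sum over $\rho$. ∎

### D.2 Wavelets in the Bias

Let $\theta$ be the $M$-th derivative of a smooth bump on $(-1,1)$, normalized in $L^2$, with $M\ge3(d+1)/\eta$. Let $\Theta$ be its autocorrelation, so that $\Theta(0)=1$. For a planar field define

$$\theta_{\rho,\beta}(x)=\theta\Big(\frac{h(x)-\beta}\rho\Big),\qquad k_\rho(x,x')=\frac1\rho\,\mathbb E\int\theta_{\rho,\beta}(x)\theta_{\rho,\beta}(x')\,d\beta=\mathbb E\,\Theta\Big(\frac{h(x)-h(x')}\rho\Big).$$

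Condition on $R$ and integrate by parts $M$ times in $u$, along the direction $X(x)-X(x')$. This gives

$$|k_\rho(x,x')|\le C(1+|x-x'|/\rho)^{-M}.\tag{12}$$

Call a kernel $G(x,x')=\langle U(x),U(x')\rangle$ *$\rho$-smooth* if $U$ satisfies (4). By (6) and (7), $k_\rho$ is $\rho$-smooth. Products of $\rho$-smooth kernels are $\rho$-smooth, by the product rule for differences. Put

$$Q_\rho[G](\nu)=\rho^{-d}\iint k_\rho\,G\;\nu\otimes\nu,\qquad Q_\rho=Q_\rho[1].$$

These forms are positive semidefinite.

**Lemma 5.** *If $G$ is $\rho$-smooth and $r\le\rho$, then*

$$Q_\rho[G](\nu)\le C\|\nu\|^2,\qquad Q_\rho[G](\Delta_r\nu)\le C(r/\rho)^{3-3\eta}\|\nu\|^2 .$$

*If $\nu$ is supported in a slab $N_{C\tau}$ of any planar field, both bounds gain a factor $\tau/\rho$.*

*Proof.* The first bound is Schur's test with (12). For the second, apply $\Delta_r$ to $k_\rho G$ in both variables. The result still satisfies (12). By smoothness it is also at most $C(r/\rho)^{3-2\eta}$. It is therefore at most

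$$C(r/\rho)^{3-3\eta}(1+|x-x'|/\rho)^{-d-1}.$$

Apply Schur's test again. On a slab, (8) supplies the extra factor. ∎

With (10), Lemma 5 gives

$$(\rho/\varepsilon)^q\,Q_\rho[G](\nu)\le C\|\nu\|_{\varepsilon,q}^2 .\tag{13}$$

The next lemma is a converse. It says that the Radon transform stays stable when hyperplanes are replaced by level sets of planar fields.

**Lemma 6.** *The constant $\gamma$ can be chosen so that the following holds for $\varepsilon_0/\gamma\le\varepsilon\le\vartheta$. Let $G_\rho$ be $\rho$-smooth kernels with $|G_\rho(x,x')-1|\le\gamma(1+|x-x'|/\rho)$. For $\nu\in L^2(2B)$ and $m=q$,*

$$\|\nu\|_{\varepsilon,m}^2\le C\|\nu\|^2+C\sum_{\varepsilon\le\rho\le1}(\rho/\varepsilon)^mQ_\rho[G_\rho](\nu).$$

*If $\nu$ is supported in a slab $N_{C\varepsilon}$ of any planar field, the same holds with $m=q+1$.*

*Proof.* Let $Q^0_\rho$ be the form obtained from $h=u\cdot x$ and $G=1$. It is a Fourier multiplier, whose symbol is a positive constant times

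$$\int|\hat\theta(z)|^2|z|^{-d}p(\rho\xi/z)\,dz .$$

This is a continuous function of $\rho\xi$, positive for $\xi\ne0$.

Since $\nu=\zeta\nu$, we have $\sup_{|\xi|\le1}|\hat\nu|^2\le C\int\langle\xi\rangle^{-m}|\hat\nu|^2$. So a small fixed ball around $\xi=0$ carries at most half of this integral. By (11), for any small dyadic constant $\kappa$,

$$\|\nu\|_{\varepsilon,m}^2\le C\kappa^{-m}\|\nu\|^2+C\sum_{\varepsilon/\kappa\le\rho\le1}(\rho/\varepsilon)^mQ^0_\rho(\nu).$$

Write $z=|x-x'|/\rho$. By (6) and (12), the kernels of $Q_\rho^0$ and $Q_\rho[G_\rho]$ differ by at most $C\rho^{-d}\min\{\gamma(1+z),(1+z)^{-M}\}$. The two forms therefore differ by at most $C\sqrt\gamma$ in operator norm.

Split $\nu$ by (10) at scale $\kappa\rho$. Use this comparison on $P_{\kappa\rho}\nu$. On each piece $\Delta_rP_r\nu$, use Lemma 5 for both forms. In the slab case, $P_r\nu$ is supported in $N_{Cr}$. With $a_r=(r/\varepsilon)^{m/2}\|P_r\nu\|$, both cases give

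$$(\rho/\varepsilon)^mQ_\rho^0(\nu)\le C(\rho/\varepsilon)^mQ_\rho[G_\rho](\nu)+C\sqrt\gamma\,\kappa^{-m}a_{\kappa\rho}^2+C\Big(\sum_{r<\kappa\rho}(r/\rho)^{\eta/2}a_r\Big)^2 .$$

By Young's inequality, the last two terms sum over $\rho$ to at most $C(\sqrt\gamma\,\kappa^{-m}+\kappa^\eta)\|\nu\|^2_{\varepsilon,m}$. The constants are independent of $\kappa$ and $\gamma$. Choose $\kappa$, and then $\gamma$, small enough to absorb this term. ∎

We fix this $\gamma$ from now on.

## Appendix E. Sampling Uniformly over Surfaces

Let $\phi=\sigma(h'-\beta')$ be a random planar neuron of layer $L-1$. Let $\phi_j$ denote the marked neurons of that layer, divided by $T$. Define the population and empirical forms

$$\Sigma(\nu)=\mathbb E\langle\nu,\phi\rangle^2,\qquad S(\nu)=|\langle\nu,\Phi^{L-1}\rangle|^2+\langle\nu,1\rangle^2 .$$

For a measure $\mathfrak m$ on pairs $(r,x)$ with $x\in4B$, put $\|F\|_{\mathfrak m}^2=\int|\Delta_r(\zeta F)(x)|^2\,d\mathfrak m$. Call $\mathfrak m$ *admissible* if:

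- its total mass is at most $n^{10}$;
- $\|\phi_j\|_{\mathfrak m}\le1$ for every marked $j$;
- $\mathbb P(\|\phi\|_{\mathfrak m}>1)\le n^{-20}$.

The measure may depend on the sampled neurons.

**Lemma 7.** *With probability tending to one, the following holds for every admissible $\mathfrak m$. If $|\langle\nu,F\rangle|\le\|F\|_{\mathfrak m}$ for all continuous $F$, then*

$$\Sigma(\nu)\le C\,S(\nu)+C\,\frac{\log^3n}n .$$

*Proof.* By the Riesz theorem, $\langle\nu,F\rangle=\int H(r,x)\,\Delta_r(\zeta F)(x)\,d\mathfrak m$ with $\|H\|_{L^2(\mathfrak m)}\le1$. By scaling we may assume equality. Draw $(r,x)$ from $H^2\mathfrak m$. Then $\Delta_r(\zeta F)(x)/H(r,x)$ has mean $\langle\nu,F\rangle$ and variance at most $\|F\|_{\mathfrak m}^2$.

Fix a dyadic $z\in[n^{-1/2},1]$. Average $\lceil4/z^2\rceil$ independent copies, and take the median of $C\log n$ such averages. For each $F$ with $\|F\|_{\mathfrak m}\le1$, this estimates $\langle\nu,F\rangle$ within $z$, except with probability $n^{-5}$.

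The probability that a draw has $|H|<n^{-10}$ is at most $n^{-10}$. Planar neurons are bounded and $n$-Lipschitz. So we can round the positions and the coefficients $1/H$ to fixed grids of polynomial size, at the cost of a further error $z$.

Consequently some rounded estimator $Z$ is accurate within $2z$ on every marked neuron, and on all but $n^{-2}$ of the population. It belongs to a deterministic family of at most $\exp(Cz^{-2}\log^2n)$ functions.

Apply Chernoff's bound and a union bound to the events $\{|Z|>3z\}$ over this family. Uniformly in $\mathfrak m$ and $\nu$, we obtain

$$\mathbb P\big(|\langle\nu,\phi\rangle|>5z\big)\le\frac Cn\,\#\{j\text{ marked}:|\langle\nu,\phi_j\rangle|>z\}+\frac{C\log^2n}{nz^2}.$$

Multiply by $z^2$ and sum over $z$. Values below $Cn^{-1/2}$ contribute $O(1/n)$ to $\Sigma(\nu)$. The event $\|\phi\|_{\mathfrak m}>1$ contributes $O(n^{-10})$. ∎

## Appendix F. Lower Bound on the Kernel

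Primes on $h$, $k$ and $Q$ refer to layer $L-1$. Unprimed objects refer to layer $L$.

For any $t$,

$$\theta\Big(\frac{t-\beta_0}r\Big)=\int\sigma(t-\beta)\,r^{-2}\,\theta''\Big(\frac{\beta-\beta_0}r\Big)d\beta .$$

Cauchy–Schwarz and integration over $\beta_0$ therefore give

$$r^{d+3}Q'_r(\nu)\le C\,\Sigma(\nu).\tag{14}$$

Call a planar field $h$ of layer $L$ *transversal* if (9) holds at all dyadic $\tau\ge n^{-1/4+\eta}$, both for every marked neuron of layer $L-1$ and for all but $n^{-20}$ of its population. By Lemma 3 and Fubini, the probability that $h$ is not transversal is smaller than any power of $1/n$.

### F.1 The Previous Layer on One Slab

**Proposition 8.** *Let $\varepsilon\le\rho\le\tau=\vartheta\delta$, with $\varepsilon^2\le C\tau^3$ and $\tau^{1-d}\le C\vartheta n$. Let $h$ be transversal, and write $N_r=N_r(h,\beta_0)$. Let $\varphi\in L^2(\Omega)$ be supported in $N_\rho$. Suppose $\chi\in L^2(\Omega)$ satisfies, for all continuous $F$,*

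$$\langle\chi,F\rangle^2\le\Xi\,\Big(\frac\tau\rho\int_{B\cap N_{C\rho}}F^2+\frac\tau\varepsilon J(\zeta F)\Big).\tag{15}$$

*Then*

$$\delta^{d+3}Q'_\delta(\varphi)\lesssim S(\varphi-\chi)+\delta^{d+3}\,\Xi+\mathcal E(\varphi),$$

*where $\mathcal E(\varphi)=S(\Delta_\tau\varphi)+\Sigma(\Delta_\tau\varphi)+\tau^{d+3}\|A_\tau\varphi\|^2$.*

*Proof.* **Step 1: decomposition.** By the Riesz theorem, $\chi=\chi^{(0)}+\chi^{(1)}$ with the following properties. The part $\chi^{(0)}$ is supported in $B\cap N_{C\rho}$ and has $\|\chi^{(0)}\|^2\le\Xi\tau/\rho$. The other part is

$$\chi^{(1)}=\zeta\sum_r\Delta_r\chi_r,\qquad\sum_r(r/\varepsilon)^q\|\chi_r\|^2\le\Xi\tau/\varepsilon .$$

Put $\nu=A_\tau\varphi-\chi=\nu_0-\nu_1$, where

$$\nu_0=A_\tau(\varphi-\chi^{(0)}),\qquad\nu_1=\Delta_\tau\chi^{(0)}+\chi^{(1)} .$$

Then $\nu_0$ is supported in $N_{C\tau}$. Schur's test and (8) give $\|A_\tau\chi^{(0)}\|^2\le C\Xi$.

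For $r\ge\tau$, apply Lemma 5 to both parts of $\nu_1$, taking $G=\zeta\otimes\zeta$ for $\chi^{(1)}$. Using $\varepsilon^2\le C\tau^3$, we get

$$Q'_r(\nu_1)\lesssim\Big(\frac\tau r\Big)^3\frac\rho r\cdot\frac\tau\rho\,\Xi+\Big(\frac\varepsilon r\Big)^3\frac\tau\varepsilon\,\Xi\lesssim\Big(\frac\tau r\Big)^4\Xi .\tag{16}$$

**Step 2: sampling.** Define $\mathfrak m$ by

$$\|F\|^2_{\mathfrak m}=\sum_{\tau\le r\le1}\Big(\frac\tau r\Big)^{q+1}\!\int_{N_{Cr}}\!|\Delta_r(\zeta F)|^2+\frac\tau\rho\int_{N_{C\rho}}\!|\Delta_\tau(\zeta F)|^2+\frac\tau\varepsilon J(\zeta F).$$

By (10) with base scale $\tau$,

$$\langle\nu,F\rangle^2\le C\big(\|\nu_0\|_{\tau,q+1}^2+\Xi\big)\|F\|_{\mathfrak m}^2 .$$

Let $\phi$ be a planar neuron satisfying (9), with slabs $N'_r$. By (3) and (7),

$$|\Delta_r(\zeta\phi)|^2\lesssim r^2\,\mathbf 1_{N'_{Cr}}+r^3 .$$

We bound the three terms of $\|\phi\|^2_{\mathfrak m}$ in turn.

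- Covering by $\tau$-slabs and using (9) gives $\operatorname{vol}(N_{Cr}\cap N'_{Cr})\lesssim r^2$ for $r\ge\tau$. So the first term is $\lesssim\tau^4$.
- Covering by $\tau$-cubes and using (8) and (9) shows that $N_{C\rho}\cap N'_{C\tau}$ has volume $\lesssim\rho\tau$ on the support of $\Delta_\tau(\zeta\phi)$. So the second term is $\lesssim\tau^4$.
- By (8), $J(\zeta\phi)\lesssim\varepsilon^3$. So the third term is $\lesssim\tau\varepsilon^2\lesssim\tau^4$.

Thus $\mathfrak m/(Cn^{C'\eta}\tau^4)$ is admissible. Since $\tau^4/n\le C\vartheta\tau^{d+3}$, Lemma 7 gives

$$\Sigma(\nu)\lesssim S(\nu)+\vartheta\,\tau^{d+3}\big(\|\nu_0\|^2_{\tau,q+1}+\Xi\big).$$

**Step 3: absorption.** Apply the slab case of Lemma 6 to $\nu_0=\nu+\nu_1$, in layer $L-1$, with base scale $\tau$ and $G=1$. By (14) and (16),

$$\tau^{d+3}\|\nu_0\|^2_{\tau,q+1}\lesssim\tau^{d+3}\big(\|\nu_0\|^2+\Xi\big)+\Sigma(\nu).$$

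Substitute this into Step 2 and absorb $\vartheta\,\Sigma(\nu)$. We obtain

$$\Sigma(\nu)\lesssim S(\nu)+\tau^{d+3}\big(\|A_\tau\varphi\|^2+\Xi\big).$$

Now $S(\nu)\le2S(\varphi-\chi)+2S(\Delta_\tau\varphi)$. Also $\varphi=\nu+\Delta_\tau\varphi+A_\tau\chi^{(0)}+\nu_1$. Bound $Q'_\delta$ on the first two summands by (14), on the third by Lemma 5, and on the fourth by (16). ∎

### F.2 The Last Hidden Layer

Choose scales $\varepsilon\ge cn^{-2/d}$ and $\delta_0\le1$ such that

$$\delta_0^{d-1}\varepsilon^{-d}\le Cn\vartheta^{d+1},\qquad\delta_0^{1-d}\le Cn\vartheta^d,\qquad\varepsilon^2\le C(\vartheta\delta_0)^3 .\tag{17}$$

The last condition implies $\varepsilon^{d-2}\le C\delta_0^{d-1}$. Put

$$\lambda=\varepsilon^{d+1}\delta_0^3,\qquad\mu=\varepsilon\delta_0^{d+2},\qquad\|\cdot\|_*=\|\cdot\|_{\varepsilon,q}.$$

**Proposition 9.** *With probability tending to one, for all such scales and all $\psi\in L^2(\Omega)$,*

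$$\|\psi\|_*^2\lesssim\|\psi\|^2+\vartheta^{-d}\lambda^{-1}\langle\psi,K\psi\rangle .$$

*Proof.* For a planar neuron $(h,\beta)$ of layer $L$, define the quadratic form

$$Y_{h,\beta}(\psi)=\min_{\chi\in L^2(\Omega)}\Big\{S\big(D_\beta(\psi-\chi)\big)+\mu\|\chi\|_*^2\Big\}.$$

It is at most $\mu\|\psi\|_*^2$ and at most $S(D_\beta\psi)$. In particular its rank is at most $n+1$. The weights and biases of layer $L$ give

$$\langle\psi,K\psi\rangle\ge\frac1n\sum_{i\text{ marked}}Y_i(\psi).$$

**Step 1: concentration.** We use the intrinsic-dimension Bernstein inequality (Minsker, 2017; Tropp, 2015, Ch. 7). Let $X_i$ be independent centered self-adjoint operators with $\|X_i\|\le U$, and suppose $V=\sum\mathbb EX_i^2$ has norm at most $\varsigma^2$. Then for $x\ge\varsigma+U$,

$$\mathbb P\Big(\Big\|\sum X_i\Big\|>x\Big)\le C\Big(1+\frac{\operatorname{tr}V}{\varsigma^2}\Big)\exp\Big(-\frac{x^2}{2\varsigma^2+Ux}\Big).$$

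Condition on the lower layers. Let $Z_i$ represent $Y_i/\mu$ in the inner product of $\|\cdot\|_*$, with $Z_i=0$ for unmarked $i$. Take $z=C\log n/n$ and

$$X_i=(\mathbb EZ+z)^{-1/2}(Z_i-\mathbb EZ)(\mathbb EZ+z)^{-1/2}.$$

The inequality applies with $U=1/z$, $\varsigma^2=n/z$ and $x=n/2$, and $\operatorname{tr}V$ is polynomial in $n$. It yields, for all $\psi$,

$$\mathbb EY(\psi)\lesssim\langle\psi,K\psi\rangle+\frac\mu n\|\psi\|_*^2 .\tag{18}$$

**Step 2: averaging over the bias.** Fix $h$, a level $\beta_0$ and a scale $\rho\ge\varepsilon$. Let $\chi_\beta$ be the minimizer defining $Y_{h,\beta}(\psi)$. Set

$$\varphi=\theta_{\rho,\beta_0}\psi,\qquad\chi=\frac1\rho\int\theta'\Big(\frac{\beta-\beta_0}\rho\Big)D_\beta\chi_\beta\,d\beta,\qquad\bar Y=\frac1\rho\int_{|\beta-\beta_0|\le\rho}Y_{h,\beta}(\psi)\,d\beta .$$

Since $\theta_{\rho,\beta_0}=\rho^{-1}\int\theta'((\beta-\beta_0)/\rho)D_\beta\,d\beta$, we have $S(\varphi-\chi)\le C\bar Y$. Cauchy–Schwarz and Lemma 4 give

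$$\langle\chi,F\rangle^2\lesssim\frac{\bar Y}\mu\Big(\frac\varepsilon\rho\int_{B\cap N_{C\rho}}F^2+J(\zeta F)\Big).\tag{19}$$

We will integrate over $|\beta_0|\le C_0+1$, outside of which $\varphi=0$. For any kernel $G$ that does not depend on $h$,

$$\mathbb E\int\Big(\iint G\,\varphi\otimes\varphi\Big)d\beta_0=\rho^{d+1}Q_\rho[G](\psi),\qquad\mathbb E\int\bar Y\,d\beta_0\le C\,\mathbb EY(\psi).\tag{20}$$

**Step 3: coarse scales, $\rho>\vartheta$.** Take $F=1$ in (19). Since $S$ contains the constant feature, $\langle\varphi,1\rangle^2\lesssim(1+\varepsilon/\mu)\bar Y$. By (20),

$$(\rho/\varepsilon)^qQ_\rho(\psi)\lesssim(\varepsilon/\rho)^{d-2}\delta_0^{1-d}\,\lambda^{-1}\mathbb EY(\psi)\lesssim\vartheta^{-d}\lambda^{-1}\mathbb EY(\psi).\tag{21}$$

**Step 4: fine scales, $\rho\le\vartheta$.** Put $\delta=\max\{\delta_0,\rho/\vartheta\}$ and $\tau=\vartheta\delta$. By (17) and (19), Proposition 8 applies to every transversal $h$, with $\Xi\lesssim\varepsilon\bar Y/(\tau\mu)$. It gives

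$$\delta^3\iint k'_\delta\,\varphi\otimes\varphi\lesssim\vartheta^{-1}(\delta/\delta_0)^{d+2}\,\bar Y+\mathcal E(\varphi).$$

The form $\mathcal E$ has feature maps $\Delta_\tau\Phi^{L-1}(x)$, $\Delta_\tau\phi(x)$ and $\tau^{(3-d)/2}A((\cdot-x)/\tau)$. By Lemma 1(b), (3) and (7), its kernel is $\tau^{3-2\eta}$ times a $\tau$-smooth kernel. That kernel is also $\rho$-smooth, and it does not depend on $h$.

Apply (20), and bound the contribution of $\mathcal E$ by (13). Fields that are not transversal contribute at most $n^{-1}\|\psi\|^2$. The result is

$$(\rho/\varepsilon)^qQ_\rho[k'_\delta](\psi)\lesssim\vartheta^{-1}(\varepsilon/\rho)^{d-2}(\delta/\delta_0)^{d-1}\,\lambda^{-1}\mathbb EY(\psi)+\vartheta^3\|\psi\|_*^2 .$$

The coefficient of $\lambda^{-1}\mathbb EY$ is at most $C\vartheta^{-d}$. This is immediate if $\delta=\delta_0$. If $\delta=\rho/\vartheta$, it follows from $\varepsilon^{d-2}\le C\delta_0^{d-1}$.

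**Step 5: conclusion.** We have $|k'_\delta(x,x')-1|\le C\vartheta(1+|x-x'|/\rho)$. So Lemma 6 applies, with $G_\rho=k'_\delta$ at fine scales and $G_\rho=1$ at coarse scales. Together with (18), it gives

$$\|\psi\|_*^2\lesssim\|\psi\|^2+\vartheta^{-d}\lambda^{-1}\langle\psi,K\psi\rangle+\Big(\vartheta^3+\frac{\vartheta^{-d}\mu}{n\lambda}\Big)\|\psi\|_*^2 .$$

By the first condition in (17), the last coefficient is $O(\vartheta)$, and that term is absorbed. ∎

### F.3 Proof of Theorem 1

Let $\vartheta^{-C_d}\le k\le n^2\vartheta^{2d+1}$, with $C_d$ large and depending only on $d$. Take

$$\varepsilon\asymp k^{-1/d},\qquad\delta_0^{d-1}\asymp\min\{1,n\vartheta^{d+1}/k\}.$$

The first two conditions in (17) are immediate. The third holds because $n/k\ge k^{-1/2}$ and $\frac3{2(d-1)}<\frac2d$ for $d\ge5$. Also $\vartheta^{-d}\lambda^{-1}\le n^{O(\sqrt\eta)}t_k$.

Take $\eta$ so small that $2s\le q$, and extend $y$ to $H^s(\mathbb R^d)$. By (11), $J(y)\le C\varepsilon^{2s}\|y\|_{H^s}^2$. Proposition 9 now gives

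$$\langle y,(I+t_kK)^{-1}y\rangle=\sup_\psi\frac{\langle\psi,y\rangle^2}{\|\psi\|^2+t_k\langle\psi,K\psi\rangle}\le n^{O(\sqrt\eta)}\,k^{-2s/d}\,\|y\|^2_{H^s}.\tag{22}$$

For smaller $k$ this bound is trivial. For larger $k\le n^2$ it follows by monotonicity in $t$. The left side equals the minimum in Theorem 1(ii) at $t=t_k$. Since $\eta$ is arbitrary, part (ii) follows.

On the span of $e_1,\dots,e_k$ we have $\|y\|_{H^1}^2\le Ck^{2/d}\|y\|^2$. Let $0<\omega'<\omega$ be small, and apply (22) with $s=1$ at $k'=kn^{\omega'}$, taking $\eta$ smaller still. Then $\langle y,(I+t_{k'}K)^{-1}y\rangle\le\frac12\|y\|^2$ on this span. By the min–max principle, $\lambda_k\ge1/t_{k'}\ge n^{-\omega}/t_k$. With Appendix B, this proves part (i). ∎

*One hidden layer.* For $L=1$, take $\delta_0=1$. The first bound in (21) then suffices at every scale, and Proposition 8 is not needed. Hence (22) holds for $k\le n$. Since $K$ has rank $O(n)$, this gives $k_\star=\min\{t^{1/b},n\}$.

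## Appendix G. From the Kernel to the Loss

**Upper bound.** The gradient flow residual is $e^{-tK}y$. Its squared norm is at most $\langle y,(I+tK)^{-1}y\rangle$.

For SGD, Appendix B gives $K(x,x)\le C$. Choose $\alpha\le\frac12$ with $\alpha K(x,x)\le\frac12$. Fix a comparator $w_*$. Let $r_i$ and $r_*$ be the residuals of $w_i$ and $w_*$ on the next sample. Then

$$|w_{i+1}-w_*|^2\le|w_i-w_*|^2-2\alpha r_i(r_i-r_*)+\tfrac\alpha2r_i^2\le|w_i-w_*|^2-\tfrac\alpha2r_i^2+\alpha r_*^2 .$$

Sum over $0\le i<t$ and use convexity. The averaged iterate has loss at most $2\|y-f_{w_*}\|^2+2|w_*|^2/(\alpha t)$.

For both rules, apply Theorem 1(ii) with $s$ just below $d(a-1)/2$. For such $s$ we have $\mathbb E\|y\|^2_{H^s}<\infty$, and the upper bound in Theorem 2 follows.

**Lower bound.** Given $y$, the mean residual is $m(K)y$. For gradient flow $m(\lambda)=e^{-t\lambda}$, and for SGD $m(\lambda)=t^{-1}\sum_{i<t}(1-\alpha\lambda)^i$. In both cases $m\ge c$ on $[0,1/t]$.

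Let $k=\lceil n^{\omega}k_\star\rceil$. By Theorem 1(i) and the rank bound, fewer than $k$ eigenvalues of $K$ exceed $1/t$. Let $\Pi$ be the projection onto the orthogonal complement of their eigenfunctions. Jensen's inequality gives

$$\mathcal L(t,n)\ge c\sum_{j\le2k}j^{-a}\|\Pi e_j\|^2\ge c\,(2k)^{-a}\,k\ge c\,k^{-(a-1)} .$$

Since $\omega$ is arbitrary, this completes the proof of Theorem 2. ∎
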